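# One Bit at a Time: A Short Proof that Recurrent Graph Neural Networks Match the Message-Passing Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenbluth and Grohe proved that recurrent graph neural networks with rational weights, sum aggregation and ReLU activation, when given the order of the graph, compute exactly the computable node functions that are invariant under Color Refinement. The overhead in time and space is polynomial. We give a short, self-contained proof.

A fifteen-line program splits each connected component into classes by asking yes/no questions, until the partition is stable. It branches only on values known to the whole component, so the nodes never fall out of step. Each node then builds a graph with the same class parameters and evaluates the function on that graph. One formula turns the program into a network. The proof also shows that one-bit messages suffice.

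## 1 Introduction

**Graph Neural Networks.** In a graph neural network (GNN), every node holds a vector. A layer adds up the vectors of a node's neighbors and feeds the sum, together with the node's own vector, to a multilayer perceptron (MLP). Nodes that Color Refinement does not separate receive equal values (Morris et al. 2019; Xu et al. 2019).

**Expressivity Notions.** We consider exact and uniform expressivity: one network must return the correct value on graphs of every order.

**Recurrent Graph Neural Networks.** A recurrent GNN (Scarselli et al. 2009) repeats its layer for a number of iterations that depends on the input. Variants of the model have been related to logics (Pflueger, Tena Cucala, and Kostylev 2024; Ahvonen et al. 2024; Bollen et al. 2025; Bonet 2026) and to arithmetic circuits (Barlag et al. 2026). A single node can simulate a Turing machine (Siegelmann and Sontag 1992). The difficulty is to make these machines cooperate through sums.

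**Message-Passing Limit.** Rosenbluth and Grohe (2025) showed that, once the order of the graph is supplied, computability and invariance under Color Refinement are the only constraints on recurrent GNNs. Theirs is the only proof we know. Their nodes exchange complete colors, encoded as directed acyclic graphs (dags). Much of their proof serves to carry these long messages through a sum, between machines that run at different speeds.

**New Results.** We prove the same theorem without ever transmitting a color. The nodes of a component ask together whether some test separates two members of a class, and they split the class if it does. This removes most of the original construction.

| Task | Rosenbluth and Grohe | This paper |
|---|---|---|
| Learning the classes | Build color dags, prove that depth $2n$ suffices, extract the class parameters | Split until no test splits |
| Handling sums | Recover a multiset of messages by repeated averaging | A sum of bits is already the required count |
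| Encoding messages | Translate each message between two number encodings | Not needed |
| Keeping in step | A synchronizer sub-network | Not needed |
| Building the network | Three intermediate models, eight sub-networks | One intermediate model, one formula |
| Building a graph | Cite a realizability theorem | Proved directly |

One clause of the original statement needs a correction. Its space bound $O(S)+\mathrm{poly}$ holds at each node. For the sum over all nodes, it holds when $S$ is polynomial, but in general a factor $n$ is unavoidable (Proposition 11).

The ingredients have precedents.

- Learning a quotient of the graph is a classical approach in anonymous networks (Angluin 1980; Boldi and Vigna 2001). Refinement by splitting classes is also classical (Cardon and Crochemore 1982).
- The closest protocol to ours is that of Blanc, Di Luna, and Viglietta (2026). They combine one-bit broadcasts, flooding and class refinement to compute input frequencies in dynamic networks, in a model where local computation is free.
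- Building a graph from class parameters is due to Otto (1997) and was simplified by Kiefer, Schweitzer, and Selman (2022). The rooted version, padded with isolated nodes, is due to Rosenbluth and Grohe. Lemma 3 follows these works.
- The stack encoding is that of Siegelmann and Sontag. Rosenbluth and Grohe already use gated bounded increments, flooding, and doubling to read binary digits. Bollen et al. (2025) replicate common data at all nodes and reset counters by decrementing.

Our contribution is the way these are combined, which makes the rest of the original construction unnecessary. No cited result is used as a black box.

**Roadmap.** Section 2 fixes notation, and Section 3 identifies what a node has to learn. Section 4 states the theorem and gives the construction. Section 5 treats one-bit messages and the sharpness of the statement. The proofs are in the appendix.

## 2 Preliminaries

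Let $[m]=\{1,\dots,m\}$. Graphs are finite, simple and undirected, and need not be connected. Each node $v$ of a graph $G$ has a neighborhood $N_G(v)$ and a *feature* $Z(G,v)\in\{0,1\}^k$. The order $n=|G|$ and the feature length $k$ both vary with $G$. Features of unequal length are discussed in Section 5.

A *feature transformation* $F$ assigns a bit string $F(G,v)$ to each graph $G$ and node $v$. It is *computable in time $T(n,k)$ and space $S(n,k)$* if a multitape Turing machine computes it within these bounds, counting all tapes.

Networks represent strings by
$$\mathrm{rb}(b_1\dots b_r)=\sum_{i=1}^r b_i2^{-i}.$$
This encoding forgets trailing zeros, so outputs that differ only in trailing zeros are identified.

An *MLP* is a composition of maps $X\mapsto\mathrm{ReLU}(WX+B)$ with rational $W$ and $B$. An *expression* is built from variables and dyadic constants by addition, multiplication by dyadic constants, and ReLU. We use two expressions repeatedly:
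$$\sigma(t)=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1),\qquad \mathrm{eq}(t,t')=1-\sigma(t-t')-\sigma(t'-t).$$
The first clips $t$ to $[0,1]$. On integers, the second is the indicator of $t=t'$.

The identity $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$ carries any value through a layer. Hence, for every tuple of expressions, some MLP with dyadic parameters agrees with the tuple wherever all its values are nonnegative.

## 3 Message-Passing Information

**Definition 1.** The *colors* of a node are $\mathrm{mpc}^{(0)}_G(v)=Z(G,v)$ and
$$\mathrm{mpc}^{(t+1)}_G(v)=\Big(\mathrm{mpc}^{(t)}_G(v),\ \{\!\{\mathrm{mpc}^{(t)}_G(u):u\in N_G(v)\}\!\}\Big).$$
We write $(G,v)\equiv(H,w)$ if $|G|=|H|$ and $\mathrm{mpc}^{(t)}_G(v)=\mathrm{mpc}^{(t)}_H(w)$ for all $t$. A feature transformation is *mp-invariant* if it takes equal values on equivalent pairs.

**Definition 2.** Let $C$ be a union of connected components of $G$. A partition of $C$ into nonempty classes $V_1,\dots,V_m$ is *stable* if there are strings $z_i$ and numbers $D_{ij}$ such that every node of $V_i$ has feature $z_i$ and exactly $D_{ij}$ neighbors in $V_j$. We call $(z,D)$ the *table* of the partition.

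Any stable partition will serve. It need not be the coarsest one, and the order of its classes is irrelevant.

**Lemma 3.** *Let $V_1,\dots,V_m$ be a stable partition of one connected component of $G$, and let $v\in V_c$. Given only $n$, $c$ and the table, one can compute a pair $(H,w)\equiv(G,v)$ in time $\mathrm{poly}(n,k)$.*

To evaluate an mp-invariant function, a node therefore needs only a table for its component and the number of its own class.

## 4 Main Result

We use the architecture of Rosenbluth and Grohe.

**Definition 4.** An *R-GNN* $N$ of dimension $d$ consists of a vector $A\in\mathbb Q^{d-3}$ and an MLP $M$ with $2d$ inputs and $d$ outputs. Its run on $G$ is given by
$$N^{(0)}(G,v)=\big(n,\ k,\ \mathrm{rb}(Z(G,v)),\ A\big),$$
$$N^{(t+1)}(G,v)=M\Big(N^{(t)}(G,v),\sum_{u\in N_G(v)}N^{(t)}(G,u)\Big).$$
Node $v$ *finishes* at the first iteration in which its coordinate $d$ equals $1$. The network *computes* $F$ if every node $v$ of every graph $G$ finishes with $\mathrm{rb}(F(G,v))$ in coordinate $d-1$.

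The *time* used is the largest finishing iteration. The *space used at $v$* is the largest bit-length of a parameter or neuron value of $M$ during the run at $v$.

**Theorem 5 (Rosenbluth and Grohe).** *A computable feature transformation $F$ is mp-invariant if and only if some R-GNN computes it. If such an $F$ is computable in time $T(n,k)$ and space $S(n,k)$, the R-GNN can be chosen to use time $O(T(n,k))+\mathrm{poly}(n,k)$ and, at each node, space $O(S(n,k))+\mathrm{poly}(n,k)$.*

The original statement leaves the dependence on $k$ implicit. We prove the theorem by writing a program for $F$ and compiling it.

### 4.1 Intermediate Reduction

**Definition 6.** A *program* has finitely many registers, among them $n$, $k$, $x$ and $\mathit{out}$, and instructions numbered $1,\dots,p$. Instruction $p$ is **halt**. Every other instruction has the form
$$r\leftarrow e\qquad\text{or}\qquad\textbf{if } e\textbf{ goto }\ell,$$
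where $e$ is an expression in the registers $r'$ and the symbols $\Sigma r'$.

Each node has its own registers and its own current instruction. It starts at instruction $1$, with the order in $n$, the feature length in $k$, $\mathrm{rb}(Z(G,v))$ in $x$, and $0$ elsewhere. In one *step*, all nodes execute their current instructions simultaneously. The symbol $\Sigma r$ denotes the sum of the neighbors' values of $r$ before the step. A node that does not jump moves to the next instruction, and a halted node stays unchanged.

The program is *admissible* if, in every run,

- each executed assignment gives its register a nonnegative value within distance $1$ of the old value, and
- each executed condition has value $0$ or $1$.

It *computes* $F$ if every node $v$ of every graph $G$ halts with $\mathit{out}=\mathrm{rb}(F(G,v))$.

Admissible programs support the following constructs.

*Loops.* A loop has its own integer counter, which moves in steps of $1$ and is compared with its bound using $\sigma$. On entry, the counter is reset by counting down to $0$. Each decrement undoes an earlier increment, so resetting costs only a constant factor in total time.

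*Stacks.* A stack of bits $b_1\dots b_r$, top first, is stored as $s=\sum_i(2b_i+1)4^{-i}\in[0,1)$. It is nonempty exactly when $\sigma(4s)=1$, and its top bit is then $\sigma(4s-2)$. Pushing a bit $b$ and popping are the single assignments
$$s\leftarrow (s+2b+1)/4,\qquad s\leftarrow 4s-2\sigma(4s-2)-1.$$

*Turing machines.* A tape is a pair of stacks meeting at the head, with a fixed-length binary code for the symbols. The control state is kept in the instruction number. A node can thus simulate a multitape machine with $O(1)$ steps per move and $O(1)$ stack bits per cell, without reading any sum.

All communication takes place in the following listing. Register $c$ holds the node's class, $m$ the number of classes, and $b$ the node's answer to the current test.

**Listing 1.**

```
 1  c ← 1;  m ← 1
 2  s ← 0                                        // begin a pass
 3  for i = 1,…,m:
 4      y ← x
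 5      repeat k times:
 6          b ← σ(1−2y);  repeat k times { b ← σ(2b) }
 7          b ← 1−b;  y ← 2y−b                   // next feature bit
 8          CHECK
 9      for j = 1,…,m:  for a = 0,…,n−1:
10          b ← eq(c,j);  b ← eq(Σb,a)           // exactly a neighbors in class j?
11          CHECK

    CHECK abbreviates:
12  yes ← σ(eq(c,i)+b−1);  no ← σ(eq(c,i)−b)
13  repeat n times { yes ← σ(yes+Σyes);  no ← σ(no+Σno) }
14  push yes onto s
15  if eq(yes+no,2) { c ← c+σ(c−i+b);  m ← m+1;  goto line 2 }
```

Lines 12 and 13 tell the whole component whether both answers occur in class $i$. If they do, line 15 splits the class and starts a new pass. The answers recorded in a pass without a split form the table.

**Lemma 7.** *Listing 1 is admissible. In each connected component $C$, all nodes complete it simultaneously, after $O(n^5+n^2k^2)$ steps. At that point the sets $V_i=\{v\in C: c=i\text{ at }v\}$, $i\in[m]$, form a stable partition of $C$, and every node of $C$ has its table on the stack $s$.*

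Call a number *$L$-bounded* if it is an integer multiple of $2^{-L}$ with absolute value at most $2^L$. Lemmas 3 and 7 combine to give the following.

**Lemma 8.** *Let $F$ be mp-invariant and computable in time $T$ and space $S$. Then an admissible program computes $F$ in $O(T)+\mathrm{poly}(n,k)$ steps, and all its register values are $L$-bounded for some $L=O(S)+\mathrm{poly}(n,k)$.*

### 4.2 Reduction to R-GNN

An MLP cannot multiply an arbitrary number by a bit, but it can do so for a number in $[-1,1]$. Admissibility therefore lets it select the change made by the current instruction.

**Lemma 9.** *If an admissible program computes $F$, then an R-GNN computes $F$ with one iteration per step. On a graph where all register values are $L$-bounded, it uses space $O(L+\log n+1)$ at each node.*

## 5 Further Results

The construction uses very little of the aggregation.

**Corollary 10.** *In Theorem 5, the MLP can be chosen to read only one coordinate of the neighbor sum, and this coordinate holds $0$ or $1$ at every node in every iteration.*

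Rosenbluth and Grohe define the space of a network as the sum over all nodes. In that measure Theorem 5 gives $O(nS)+\mathrm{poly}(n,k)$, which is their stated bound whenever $S$ is polynomial. For general $S$, no construction can remove the factor $n$.

**Proposition 11.** *There is an mp-invariant transformation with one-bit outputs that, for $k=1$, is computable in space $O(2^n)$ but is not computed by any R-GNN with summed space $o(n2^n)$.*

The original architecture also accepts features of unequal length, with $k$ the maximum length, although the original colors are defined for a common length. A network has the same run on such a graph as on the graph whose features are padded with zeros to length $k$. It can therefore compute only transformations that are unaffected by this padding. Every computable mp-invariant transformation of that kind is covered by applying Theorem 5 to the padded graphs. The converse direction does need a common length, since otherwise $k$ reveals information about other components.

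## 6 Concluding Remarks

To reach the message-passing limit, sum aggregation has to do just two things: count the neighbors that hold a $1$, and spread a $1$ through a component. Everything else is computed within single nodes. We have not optimized Listing 1, which repeats all its tests after each split, and we do not determine the least possible overhead.

## Appendix A: Color Refinement

**Proof of Lemma 3.**

*Class sizes.* We look for positive integers $\beta_1,\dots,\beta_m$ with $\sum_i\beta_i\le n$ such that, for all $i$ and $j$,
$$\beta_iD_{ij}=\beta_jD_{ji},\qquad D_{ij}\le\beta_j,\qquad D_{ii}<\beta_i,\qquad \beta_iD_{ii}\text{ is even}.\tag{1}$$
The true sizes $|V_i|$ qualify, by counting edges and neighbors. If $D_{ij}>0$, then $D_{ji}>0$, and $\beta_i$ determines $\beta_j=\beta_iD_{ij}/D_{ji}$. Since the component is connected, $\beta_1$ determines all the sizes. Trying $\beta_1=1,\dots,n$ therefore finds a solution in polynomial time.

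*The graph.* Let $W_i=\{i\}\times\mathbb Z_{\beta_i}$, and give its nodes the feature $z_i$.

Within $W_i$, join two nodes if their second coordinates differ by one of $\pm1,\dots,\pm\lfloor D_{ii}/2\rfloor$. If $D_{ii}$ is odd, then $\beta_i$ is even by (1), and we also allow the difference $\beta_i/2$. As $D_{ii}<\beta_i$, these are $D_{ii}$ distinct nonzero residues, and they are closed under negation. So $W_i$ induces a $D_{ii}$-regular graph.

For $i<j$ with $D_{ij}>0$, join
$$\big(i,\lfloor h/D_{ij}\rfloor\big)\quad\text{to}\quad\big(j,\ h\bmod\beta_j\big)\qquad\text{for }0\le h<\beta_iD_{ij}.$$
Each node of $W_i$ receives $D_{ij}\le\beta_j$ consecutive values of $h$. It thus gets $D_{ij}$ distinct neighbors, and no edge is repeated. Since $h$ takes $\beta_jD_{ji}$ consecutive values in all, each node of $W_j$ gets $D_{ji}$ neighbors.

Add $n-\sum_i\beta_i$ isolated nodes with feature $0^k$. Call the resulting graph $H$, and let $w=(c,0)$. Then $|H|=n$, and $W_1,\dots,W_m$ is a stable partition of a union of components of $H$, with table $(z,D)$.

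*Colors.* Define $\gamma_i^{(0)}=z_i$. Let $\gamma_i^{(t+1)}$ be the pair consisting of $\gamma_i^{(t)}$ and the multiset with $D_{ij}$ copies of $\gamma_j^{(t)}$ for each $j$. By induction on $t$, every node of $V_i$ and every node of $W_i$ has color $\gamma_i^{(t)}$ in round $t$. Hence $(H,w)\equiv(G,v)$. ∎

## Appendix B: Main Result

**Proof of Lemma 7.** Fix a component $C$. Call $n$, $k$, $m$, $s$ and the loop counters *shared*. We show by induction on the steps that

> (∗) all nodes of $C$ are at the same instruction and agree on the shared registers.

This holds at the start. Suppose it has held so far. Then the lines executed so far have had the following effects.

*Lines 6–7.* On entry, $y$ is a multiple of $2^{-k}$ in $[0,1)$. If $y\ge1/2$, line 6 leaves $b=0$. Otherwise $1-2y\ge2^{-k}$, and the $k$ clipped doublings give $b=1$. Line 7 thus puts the leading binary digit of $y$ into $b$ and shifts it out of $y$, which preserves the entry condition. The $k$ repetitions produce the $k$ feature bits in order.

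*Line 10.* All nodes of $C$ make the first assignment in the same step. In the next step, $\Sigma b$ is therefore the number of neighbors in $V_j$. The new $b$ indicates whether this number is $a$.

*Lines 12–13.* Line 12 sets $\mathit{yes}$ to the indicator of "$c=i$ and $b=1$", and $\mathit{no}$ to the indicator of "$c=i$ and $b=0$". Each repetition in line 13 replaces each of these bits by its OR over the node and its neighbors. Since $C$ is connected and $|C|\le n$, every node ends with the OR over all of $C$.

The only instructions in which an unshared register affects a shared register or a jump are the push in line 14 and the condition in line 15. The unshared registers they read are $\mathit{yes}$ and $\mathit{no}$, which at that point agree throughout $C$. So (∗) is preserved.

*Termination.* After line 1 there is one class, $V_1=C$. In line 15, the increment $\sigma(c-i+b)$ equals $0$ if $c<i$, equals $b$ if $c=i$, and equals $1$ if $c>i$. The assignment therefore splits $V_i$ according to $b$ and renumbers the later classes. Both parts are nonempty because $\mathit{yes}=\mathit{no}=1$. Each pass thus starts with a partition of $C$ into $m$ nonempty classes, and each jump to line 2 increases $m$. There are at most $n$ passes.

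*Result.* The last pass makes no split. Hence every test has a single answer on each class $V_i$, and line 14 pushes that answer. So the partition is stable. For each $i$, the stack receives the $k$ bits of $z_i$, followed for each $j$ by $n$ bits whose only $1$ is at position $a=D_{ij}$. This is the table.

*Cost and admissibility.* Each of the at most $n$ passes treats at most $n$ classes, and each class takes $O(k(k+n)+n^3)$ steps. The total is $O(n^5+n^2k^2)$. The registers $c$, $m$ and the counters are nonnegative and change by at most $1$ at a time. All other assigned registers stay in $[0,1]$, and all conditions are bits. ∎

**Proof of Lemma 8.** Each node $v$ does the following.

1. It runs Listing 1.
2. It pushes $n$, $k$, $m$ and $c$ in unary onto four further stacks, using loops.
3. It simulates a Turing machine that reads these stacks and $s$, computes $(H,w)\equiv(G,v)$ by Lemma 3, and then computes $F(H,w)$.
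4. It goes through the bits $b$ of the result from last to first, executing $\mathit{out}\leftarrow(\mathit{out}+b)/2$ for each, and halts.

By Lemma 7, stage 3 receives a valid input for Lemma 3. Stages 2–4 are admissible and read no sums, so it does not matter that nodes now proceed at different speeds. At the end,
$$\mathit{out}=\mathrm{rb}(F(H,w))=\mathrm{rb}(F(G,v))$$
by mp-invariance.

The graph $H$ has order $n$ and feature length $k$. Evaluating $F$ on it and writing the result therefore take $O(T(n,k))$ steps and $O(S(n,k))$ stack bits. Everything before that takes polynomially many steps, and hence polynomially many stack bits. Every register holds either an integer of size $O(n+k)$ or a number in $[0,1]$ with $O(S)+\mathrm{poly}(n,k)$ binary digits. ∎

**Proof of Lemma 9.** Represent the state of a node by a vector $X$ consisting of its registers and bits $q_1,\dots,q_p$, where $q_\ell=1$ exactly for the current instruction. Put $n,k,x$ in the first three coordinates and $\mathit{out},q_p$ in the last two. The initial state then has the form required by Definition 4.

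Write $\mathbf u_r$ and $\mathbf u_\ell$ for the unit vectors of the coordinates $r$ and $q_\ell$. Executing instruction $\ell<p$ adds to $X$ the vector of expressions
$$\Delta_\ell=\begin{cases}(e-r)\,\mathbf u_r+\mathbf u_{\ell+1}-\mathbf u_\ell&\text{for } r\leftarrow e,\\[2pt] e\,\mathbf u_{\ell'}+(1-e)\,\mathbf u_{\ell+1}-\mathbf u_\ell&\text{for }\textbf{if } e\textbf{ goto }\ell'.\end{cases}$$
Let
$$\mathrm{gate}(q,t)=\mathrm{ReLU}(t+q)-\mathrm{ReLU}(t-q)-q.$$
Then $\mathrm{gate}(0,t)=0$ for all $t$, and $\mathrm{gate}(1,t)=t$ for $|t|\le1$. Applying the gate coordinatewise, let $M$ be an MLP for the tuple of expressions
$$X+\sum_{\ell<p}\mathrm{gate}(q_\ell,\Delta_\ell)\tag{2}$$
in the variables $X$ and $\Sigma X$.

If the node is at instruction $\ell<p$, admissibility puts all entries of $\Delta_\ell$ in $[-1,1]$, so (2) equals $X+\Delta_\ell$. If the node has halted, (2) equals $X$. In both cases (2) is the next state. This state is nonnegative, so $M$ returns it exactly. The R-GNN thus follows the program step by step, and its last coordinate becomes $1$ exactly when the node reaches **halt**.

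Suppose all register values are $L$-bounded. Each input of $M$ is a sum of at most $n$ such values or bits, so it is $(L+\lceil\log_2 n\rceil)$-bounded. Since $M$ is fixed and has dyadic parameters, all its neuron values are $(L+\lceil\log_2 n\rceil+O(1))$-bounded. ∎

**Proof of Theorem 5.** If $F$ is mp-invariant, Lemmas 8 and 9 give an R-GNN with the stated bounds.

Conversely, let $N$ compute $F$. The vector $N^{(0)}(G,v)$ is determined by $|G|$ and $Z(G,v)$, whose length is $k$. By induction, $N^{(t)}(G,v)$ is determined by $|G|$ and $\mathrm{mpc}^{(t)}_G(v)$. Equivalent pairs therefore have the same run and the same output, so $F$ is mp-invariant. ∎

## Appendix C: Further Results

**Proof of Corollary 10.** Sums are read only in lines 10 and 13, and the registers being summed hold bits at those moments. Add a register $\mathit{msg}$. Precede each instruction that reads $\Sigma r$ by $\mathit{msg}\leftarrow r$, and let it read $\Sigma\mathit{msg}$ instead. By (∗), the value read is unchanged. Now $\Sigma\mathit{msg}$ is the only sum occurring in (2), and $\mathit{msg}$ always holds a bit. ∎

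**Proof of Proposition 11.** We use the standard diagonalization behind the space hierarchy theorem. Take a standard enumeration $M_1,M_2,\dots$ in which every Turing machine appears infinitely often. To compute $g(n)$, simulate $M_n$ on input $1^n$, giving up if the simulation needs more than $2^n$ cells or $2^{2^n}$ moves. Put $g(n)=1$ if the simulation ends with output $0$, and $g(n)=0$ otherwise.

The function $g$ is computable in space $O(2^n)$. It is not computable in space $o(2^n)$: a machine doing so would be simulated to completion at each of its sufficiently large indices $n$, and would disagree with $g$ there.

Let $F(G,v)=g(|G|)$, which is mp-invariant. Suppose an R-GNN computes $F$ with summed space $o(n2^n)$. On the edgeless graph of order $n$ with all features $0$, all nodes have the same run and all neighbor sums vanish. Each node therefore uses space $o(2^n)$. A Turing machine can follow the run of one node by storing a constant number of rationals of that length, and rational arithmetic needs only linear space. This computes $g$ in space $o(2^n)$, a contradiction. ∎
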